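\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\NPDF}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gt}{\widetilde{\mathbf{G}}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\yt}{\widetilde{y}}

\title{Uniform Concentration in Kurtosis Projection Pursuit:\\
A Short Proof by Averaging the Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for the direction of least kurtosis can be trusted when the sample
criterion is accurate in all searched directions at once. \citet{gg} proved
such a guarantee for a truncated criterion, using two nets and three
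applications of exponential inequalities. We give a short, self-contained
proof with no discretization and no concentration inequality other than
Markov's. At a fixed point, the gradient of the error in an empirical moment
is a sample mean of sub-Gaussian vectors. One moment of that mean, averaged
over the unit ball, controls the error in every direction. The proof also
strengthens the theorem. The power of the sub-Gaussian scale falls from ten to
four, the dimension factor $d\log(3n)$ becomes $d$, the sample-size condition
is weaker, and the constants are explicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Kurtosis projection pursuit chooses a direction after seeing the data. An
error bound for each fixed direction is therefore not enough. The bound has to
hold over the whole searched set, and its size determines how large a subspace
can be searched with a given sample.

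The main theorem of \citet[Theorem~1]{gg} is a bound of this kind. For $n$
observations of sub-Gaussian scale $\sigma$ and a searched subspace of
dimension $d$, it controls the error of the truncated sample kurtosis by
$\sigma^{10}\sqrt{d/n}$, up to logarithms. Their guarantee for direction
recovery, and through it their comparison with principal components, rests on
this theorem. Its proof replaces the sphere by finite nets, bounds the error at
each net point, and then bounds the cost of the replacement.

We differentiate in the direction instead. The truncated second and fourth
powers are Lipschitz. For a Lipschitz function $f$, the gradient of
$u\mapsto\frac1n\sum_i f(u^\top X_i)$ is
\[
\frac1n\sum_i f'(u^\top X_i)\,X_i ,
\]
a sample mean of the observations multiplied by bounded scalars. It obeys the
same moment bound as the ordinary sample mean, which must be controlled anyway
because the criterion is empirically centred. Averaging along segments turns
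that one bound into a uniform one.

The paper makes two contributions:
\begin{itemize}\itemsep2pt
\item We prove the theorem in full from two elementary lemmas, each proved
here in a few lines. No lemma of \citet{gg} and no result of empirical process
theory is assumed.
\item We obtain a smaller error bound under a weaker condition on $n$, with no
additional argument.
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\section{Setup and assumptions}
\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_m=(\Eb|Y|^m)^{1/m}$. The
letter $g$ denotes a standard normal variable. Let $\yt_1,\dots,\yt_n$ be
independent copies of a random vector $\yt\in\Rb^p$, with sample mean
$\bar y_n$. We assume that, for some $\sigma\ge1$, every unit $u$ and every
$t\ge0$,
\begin{equation}
\operatorname{Var}(u^\top\yt)\ge1,
\qquad
\Pr\big(|u^\top(\yt-\Eb\yt)|>t\big)\le2e^{-t^2/(2\sigma^2)}.
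\label{eq:assume}
\end{equation}
These are the variance floor and the tail bound under which \citet{gg} prove
their theorem.

\paragraph{The mixture model.}
Their observations are $\yt=\Gt z+\tilde\varepsilon$, where
$z\sim\sum_j\pi_j\NPDF(\mu_j,\bSig_j)$ is a finite mixture with mean $\bar\mu$
and $\tilde\varepsilon\sim\NPDF(0,I_p)$ is independent of $z$. This model
satisfies \eqref{eq:assume} with
\begin{equation}
\sigma^2=1+\|\Gt\|_{\mathrm{op}}^2
\Big[\max_j\|\bSig_j\|_{\mathrm{op}}+\max_j|\mu_j-\bar\mu|^2\Big],
\label{eq:sigma}
\end{equation}
as we check in Appendix~\ref{app:model}. Nothing else about the model is used.

\paragraph{The criterion.}
Let $\varphi_T(x)=\operatorname{sign}(x)\min(|x|,T)$. For $q\in\{2,4\}$ put
\[
m_q(u)=\Eb\big(u^\top(\yt-\Eb\yt)\big)^q,
\qquad
\hat m_{q,T}(u)=\frac1n\sum_i\varphi_T\big(u^\top(\yt_i-\bar y_n)\big)^q .
\]
The population and truncated sample excess kurtoses are
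\[
\kappa(u)=\frac{m_4(u)}{m_2(u)^2}-3,
\qquad
\hat\kappa_T(u)=\frac{\hat m_{4,T}(u)}{\hat m_{2,T}(u)^2}-3 .
\]
Throughout, $\delta\in(0,1)$ and $n\ge2$. For $n=1$ the sample criterion is
undefined.

\section{One moment of the gradient controls the search}
\label{sec:theory}

The first lemma contains the only estimate on sums of independent variables.
It concerns a single sample mean.

\begin{lemma}[Moment of a sample mean]
\label{lem:mean}
Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector
$\xi\in\Rb^d$, not necessarily centred, with
$\Pr(|\theta^\top\xi|>t)\le2e^{-t^2/(2\sigma^2)}$ for all unit $\theta$ and
$t\ge0$. For every integer $k\ge d$,
\[
\Big\|\frac1n\sum_i\xi_i-\Eb\xi\Big\|_{2k}\le7\sigma\sqrt{k/n}.
\]
\end{lemma}

The hypothesis survives multiplication of $\xi$ by a random scalar in
$[-1,1]$, even one that depends on $\xi$. This is why the lemma applies to the
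gradient.

The second lemma is deterministic. It is a form of Morrey's inequality. Let
$B$ be the closed unit ball of $\Rb^d$ and $\nu$ the uniform probability
measure on $B$.

\begin{lemma}[Averaging along segments]
\label{lem:morrey}
Let $Z:B\to\Rb$, and let $\Gamma:B\to\Rb^d$ be bounded and Borel, with
\begin{equation}
Z(v)-Z(u)=\int_0^1(v-u)^\top\Gamma\big(u+t(v-u)\big)\,dt
\qquad\text{for all }u,v\in B.
\label{eq:ftc}
\end{equation}
For every $k\ge d$,
\[
\sup_{u\in B}|Z(u)-Z(0)|\le6R,
\qquad
R=\Big(\int|\Gamma|^{2k}\,d\nu\Big)^{1/(2k)}.
\]
\end{lemma}

When $\Gamma$ is random, the expectation of $R^{2k}$ passes inside the
integral, where Lemma~\ref{lem:mean} applies point by point. The dimension
enters both lemmas only through the requirement $k\ge d$.

\begin{theorem}[Uniform concentration with explicit constants]
\label{thm:main}
Assume \eqref{eq:assume}, and fix a linear subspace $\Sc\subseteq\Rb^p$ of
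dimension $d\ge1$. Put
\[
T=\sigma\sqrt{8\log n},
\qquad
k=\lceil d+\log(1/\delta)\rceil .
\]
If $n\ge(400\,\sigma T)^2k$, then with probability at least $1-\delta$ every
unit $u\in\Sc$ satisfies $\hat m_{2,T}(u)\ge1/2$ and
\begin{equation}
|\hat\kappa_T(u)-\kappa(u)|\le1000\,\sigma T^3\sqrt{k/n}.
\label{eq:main}
\end{equation}
\end{theorem}

Thus $n\gtrsim\sigma^4k\log n$ observations give an error of order at most
$\sigma^4(\log n)^{3/2}\sqrt{k/n}$. The original statement follows by
weakening this one.

\begin{corollary}[Theorem~1 of Grozavescu and Girolami]
\label{cor:gg}
Assume \eqref{eq:assume}, take $\Sc$ and $T$ as above, let
$U\subseteq\Sc\cap S^{p-1}$, and put $L_n=d\log(3n)+\log(12/\delta)$. There
are absolute constants $C,C'$ for which $n\ge C'\sigma^8(\log n)^3L_n$
implies, with probability at least $1-\delta$,
\[
\sup_{u\in U}|\hat\kappa_T(u)-\kappa(u)|
\le C\sigma^{10}
\Big[(\log n)^{3/2}\sqrt{\frac{L_n}{n}}+(\log n)^2\frac{L_n}{n}\Big].
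\]
\end{corollary}

\section{Comparing the gradient argument with the net argument}
\label{sec:compare}

The proof of \citet{gg} is the only earlier proof of Corollary~\ref{cor:gg}
that we know. Table~\ref{tab:compare} lists what each argument uses. The net
argument needs three separate probabilistic estimates, which rest on
covering-number bounds and on the inequalities of Hoeffding and Bernstein.
Here Lemma~\ref{lem:mean} is the only such estimate, and its proof is
included.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{gg} & This paper\\
\midrule
Sample mean & $1/2$-net, Hoeffding, union bound & Lemma~\ref{lem:mean}\\
Empirical moments & $1/n$-net, Bernstein, union bound
  & Lemmas~\ref{lem:mean} and~\ref{lem:morrey}\\
Discretization error & Bernstein for squared norms & does not arise\\
\bottomrule
\end{tabular}
\caption{Tools used to control the random terms.}
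\label{tab:compare}
\end{table}

Two short steps are taken from their proof: the Lipschitz bound for the effect
of empirical centring, and the Cauchy--Schwarz bound for the truncation bias.
The centring bound already has order $\sigma T^3\sqrt{d/n}$. Nothing is
therefore lost by treating $\varphi_T^4$ only as a Lipschitz function, and the
variance information that Bernstein's inequality uses is not needed.

The lower power of $\sigma$ comes from the passage from moments to their
ratio. We keep the two moment errors separate and use the deterministic
inequality $\hat m_{4,T}\le T^2\hat m_{2,T}$.

\section{Related work}
\label{sec:related}

\paragraph{Projection pursuit.}
The method is due to \citet{friedman}, and \citet{pena} used kurtosis to
separate clusters. The model, the truncated criterion and the statement of
Corollary~\ref{cor:gg} are those of \citet{gg}.

\paragraph{Suprema from integrals.}
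Lemma~\ref{lem:morrey} and its proof by averaging along segments are classical
\citep[Section~5.6.2]{evans}. Bounding a random function pathwise by an
integral, and only then taking expectations, is the method of \citet{grr}. The
survey of \citet{kuhn} gives references for its relation to Sobolev embedding.
The feature we use is that, for the normalized measure and an exponent of at
least $2d$, the embedding constant is absolute. At that exponent the moment of
a sample mean still has the desired size.

\paragraph{Gaussian comparison.}
Lemma~\ref{lem:mean} is a standard estimate. Its proof combines the termwise
moment comparison from the classical proof of Khintchine's inequality with an
average over a Gaussian direction. \citet{hsu} use the latter device for
quadratic forms.

\paragraph{Lipschitz functions of marginals.}
The rate $\sqrt{d/n}$ for a fixed Lipschitz function is not new. It also
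follows from symmetrization of the process and the contraction principle
\citep[Theorem~4.12]{lt}. That route still ends with an estimate like
Lemma~\ref{lem:mean}, so it uses those two results where we use
Lemma~\ref{lem:morrey}. \citet{boedihardjo} and \citet{bartl} treat the harder
problem of a bound that is also uniform over the Lipschitz function.

\paragraph{Smoothing in place of nets.}
\citet{zhivotovskiy}, building on work of Catoni and coauthors, bounds sums of
random matrices and tensors by averaging over nearby directions and paying an
entropy cost. The volume ratio in the proof of Lemma~\ref{lem:morrey} plays a
similar role.

\section{Discussion and limitations}
\label{sec:limits}

The factor $(\log n)^{3/2}$ in \eqref{eq:main} comes from the Lipschitz
constant of $\varphi_T^4$. We do not claim that it is necessary. The numerical
constants were chosen to keep the arithmetic short and are too large for
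practical use.

As in the original theorem, the subspace is fixed before the sample is drawn.
Truncation is needed for the Lipschitz bound, so the supplementary result of
\citet{gg} on the untruncated criterion is not reproved here. Their scaling
law for recovery thresholds is an empirical finding, and an upper bound such
as \eqref{eq:main} does not show that it is tight.

\section*{AI Use Statement}

This manuscript, including its proofs, was written by an AI system.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:mean} (moment of a sample mean)}

For unit $\theta$ and integer $j\ge1$, integrating the tail bound and using
$j!\le(2j-1)!!=\Eb g^{2j}$ gives
\begin{equation}
\Eb(\theta^\top\xi)^{2j}\le2(2\sigma^2)^j\,j!\le\Eb(2\sigma g)^{2j}.
\label{eq:moments}
\end{equation}
Let $W=\frac1n\sum_i(\xi_i-\xi_i')$, where the $\xi_i'$ are further
independent copies. Each $\theta^\top(\xi_i-\xi_i')$ has zero odd moments, and
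by the triangle inequality its even moments are at most those of $4\sigma g$.
Expand $(\theta^\top W)^{2k}$ and compare term by term with the mean of $n$
independent copies of $4\sigma g$. By homogeneity, for all $\theta\in\Rb^d$,
\[
\Eb(\theta^\top W)^{2k}\le(16\sigma^2/n)^k\,|\theta|^{2k}\,\Eb g^{2k}.
\]
Now average over $\theta\sim\NPDF(0,I_d)$. The left side becomes
$\Eb|W|^{2k}\,\Eb g^{2k}$, and
$\Eb|\theta|^{2k}=d(d+2)\cdots(d+2k-2)\le(3k)^k$. Hence
$\|W\|_{2k}\le\sigma\sqrt{48k/n}$. Since $\frac1n\sum_i\xi_i-\Eb\xi$ is the
conditional mean of $W$ given $\xi_1,\dots,\xi_n$, Jensen's inequality
finishes the proof. \hfill$\square$

\subsection{Lemma~\ref{lem:morrey} (averaging along segments)}

Fix $u\in B$ and $t\in(0,1]$. If $v\sim\nu$, then $u+t(v-u)$ is uniform on a
ball of radius $t$ inside $B$, so its density with respect to $\nu$ is at most
$t^{-d}$. By Jensen's inequality and $k\ge d$,
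\[
\int\big|\Gamma\big(u+t(v-u)\big)\big|\,d\nu(v)
\le\big(t^{-d}R^{2k}\big)^{1/(2k)}\le t^{-1/2}R .
\]
Averaging \eqref{eq:ftc} over $v$ gives $|Z(u)-\int Z\,d\nu|\le2(1+|u|)R$.
Add this bound at $u$ to the same bound at $0$. \hfill$\square$

\subsection{Theorem~\ref{thm:main} (uniform concentration)}

Identify $\Sc$ isometrically with $\Rb^d$. Let $X$ and $X_i$ be the orthogonal
projections of $\yt-\Eb\yt$ and $\yt_i-\Eb\yt$ onto $\Sc$, and put
$\bar X=\frac1n\sum_iX_i$ and $\epsilon=\sigma\sqrt{k/n}$. Since $n\ge2$ we
have $T\ge2\sigma\ge2$, and the condition on $n$ then forces $n\ge4$.

\paragraph{Step 1: the random error.}
Fix $q\in\{2,4\}$ and let $f=\varphi_T^q$. Then $f(x)=\int_0^xh$, where
$h(x)=qx^{q-1}\mathbf 1\{|x|<T\}$ satisfies $|h|\le K:=qT^{q-1}$. Define
\[
Z(u)=\frac1n\sum_if(u^\top X_i)-\Eb f(u^\top X),
\qquad
\Gamma(u)=\frac1n\sum_ih(u^\top X_i)X_i-\Eb\big[h(u^\top X)X\big].
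\]
For every $x$, the pair $f(u^\top x)$, $h(u^\top x)x$ satisfies
\eqref{eq:ftc} as functions of $u$. By Fubini's theorem so does the pair
$Z,\Gamma$, and $Z(0)=0$. As $f$ is $K$-Lipschitz, Lemma~\ref{lem:morrey}
gives, for all unit $u\in\Sc$,
\begin{equation}
\big|\hat m_{q,T}(u)-\Eb f(u^\top X)\big|
\le K|\bar X|+|Z(u)|\le K|\bar X|+6R .
\label{eq:pathwise}
\end{equation}
Apply Lemma~\ref{lem:mean} to $\xi=X$, and to $\xi=K^{-1}h(v^\top X)X$ for
each fixed $v\in B$:
\[
\|\bar X\|_{2k}\le7\epsilon,
\qquad
\Eb R^{2k}=\int\Eb|\Gamma(v)|^{2k}\,d\nu(v)\le(7K\epsilon)^{2k}.
\]
The right side of \eqref{eq:pathwise} therefore has $L^{2k}$ norm at most
$49K\epsilon$. By Markov's inequality it exceeds $98K\epsilon$ with
probability at most $4^{-k}\le\delta/2$.

\paragraph{Step 2: the bias.}
For unit $u$ we have $\Pr(|u^\top X|>T)\le2n^{-4}$, and \eqref{eq:moments}
gives $\Eb(u^\top X)^{2q}\le105\,(2\sigma)^{2q}$. By Cauchy--Schwarz,
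\[
0\le m_q(u)-\Eb f(u^\top X)
\le\Eb\big[(u^\top X)^q\mathbf 1\{|u^\top X|>T\}\big]
\le\frac{15\,(2\sigma)^q}{n^2}\le\frac{15K\sigma}{n^2}\le2K\epsilon .
\]
So with probability at least $1-\delta$, for both values of $q$ and all unit
$u\in\Sc$,
\begin{equation}
|\hat m_{q,T}(u)-m_q(u)|\le100\,qT^{q-1}\epsilon .
\label{eq:both}
\end{equation}

\paragraph{Step 3: from moments to kurtosis.}
Write $a,b$ for $\hat m_{4,T}(u),\hat m_{2,T}(u)$ and $a_0,b_0$ for
$m_4(u),m_2(u)$. The condition on $n$ says that $200\,T\epsilon\le1/2$. Since
$b_0\ge1$, \eqref{eq:both} gives $b\ge1/2$. Truncation gives $a\le T^2b$.
Therefore
\begin{align*}
\Big|\frac a{b^2}-\frac{a_0}{b_0^2}\Big|
&\le\frac{|a-a_0|}{b_0^2}
 +\frac ab\Big(\frac1{b\,b_0}+\frac1{b_0^2}\Big)|b-b_0|\\
&\le400\,T^3\epsilon+3T^2\cdot200\,T\epsilon=1000\,T^3\epsilon ,
\end{align*}
which is \eqref{eq:main}. \hfill$\square$

\subsection{Corollary~\ref{cor:gg} (the original statement)}

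We have $k\le d+\log(1/\delta)+1\le L_n$, $\sigma\ge1$ and
$(\log n)^2>0.48$. With $C'=3\cdot10^6$, the hypothesis therefore implies
$n\ge1.28\cdot10^6\,\sigma^4k\log n=(400\,\sigma T)^2k$. The right side of
\eqref{eq:main} is at most $C\sigma^4(\log n)^{3/2}\sqrt{L_n/n}$ with
$C=1000\cdot8^{3/2}$. \hfill$\square$

\subsection{The mixture model satisfies the assumptions}
\label{app:model}

Fix a unit $u$. Given component $j$, the variable $u^\top(\yt-\Eb\yt)$ has the
law of $\alpha_j+\beta_jg$, where
\[
\alpha_j=u^\top\Gt(\mu_j-\bar\mu),
\qquad
\beta_j^2=1+u^\top\Gt\bSig_j\Gt^\top u .
\]
Its unconditional variance is $\sum_j\pi_j(\alpha_j^2+\beta_j^2)\ge1$. With
$\sigma$ as in \eqref{eq:sigma}, Cauchy--Schwarz gives
$(\alpha_j+\beta_jg)^2\le\sigma^2(1+g^2)$. The normal tail bound
$\Pr(g^2>s)\le e^{-s/2}$ holds for all real $s$. Taking $s=t^2/\sigma^2-1$
bounds the probability in \eqref{eq:assume} by $e^{1/2}e^{-t^2/(2\sigma^2)}$,
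and $e^{1/2}<2$. \hfill$\square$

\end{document}
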